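# Estimating Alpha-Beta Log-Determinant divergences between RKHS covariance operators: the worst-case exponent and its phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines the exact exponent of the minimax error in estimating the Alpha-Beta Log-Determinant (Log-Det) divergence $D_r^{(\alpha,\beta)}$, $\alpha,\beta>0$, between two regularized covariance operators on a Reproducing Kernel Hilbert Space (RKHS). The regularization parameters $\gamma\le\mu$ have a fixed ratio, $\gamma\le1$, and the worst case is taken over all pairs of distributions. The kernel is bounded by 1 and admits arbitrarily large, nearly orthonormal sets of features, as the Gaussian kernel on $\mathbb R^d$ does. With $m$ observations from each distribution, the minimax error is of order
$$\gamma^{-1}\Big(m^{-1/2}+e^{-2\kappa\sqrt{\gamma m\log m}}\Big),$$
up to an arbitrarily small change in $\kappa$. We compute $\kappa$ from the complex singularities of the divergence. For the squared metrics $D_{2\alpha}^{(\alpha,\alpha)}$ with $\gamma=\mu$, it has a phase transition: $\kappa=1$ for $\alpha\le1$, and $\kappa=\sqrt2\sin(\pi/4\alpha)$ for $\alpha>1$. The squared affine-invariant Riemannian distance has $\kappa=1$, with an extra factor $\log m$ in the first term of the upper bound.

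# 1. Introduction

The Alpha-Beta Log-Det divergences of Cichocki, Cruces and Amari [1] unify many measures of dissimilarity between positive definite matrices. Minh [2] extended them to positive definite unitized trace class operators, introducing a third parameter $r$. His family contains the squared metrics $D^{(\alpha,\alpha)}_{2\alpha}$, which correspond to the affine-invariant Riemannian distance at $\alpha=0$ and to the Stein divergence at $\alpha=1/2$. For empirical RKHS covariance operators, [2, Theorem 25] evaluates the divergences in terms of Gram matrices.

When the data are random samples, that formula is a plug-in estimator of the divergence between the population covariance operators. We ask how far it can be improved, and how the answer depends on $(\alpha,\beta,r)$.

**Related work.** Dimension-independent upper bounds for plug-in estimators were proved by Minh for the Alpha Log-Det divergences, which have $r=1$ [3], and for Riemannian distances between Gaussian processes [4]. Kong and Valiant [5] estimate the spectrum of one covariance matrix from fewer samples than its dimension. Koltchinskii [6] gives bias-reduced estimators and minimax bounds for trace functionals of one Gaussian covariance operator.

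For discrete distributions, extrapolation beyond the sample goes back to Good and Toulmin [7], and it is known to save a logarithmic factor in the sample size [8, 9]. Errors of the form $\exp(-\Theta(\sqrt{m\log k/k}))$ appear in the work of Wu and Yang [10] on support size, with different constants in the upper and lower bounds. The closest work in method is that of Polyanskiy and Wu [11], who use complex analysis to find the exponent in the unseen species problem.

**Contributions of this work.** For $\alpha,\beta>0$, under the kernel assumptions of Section 2, we prove upper and lower bounds with the *same* constant in the exponent. This gives the leading constant of the sample complexity, in the range of accuracies specified in Corollary 1.

The constant separates members of the family which a bound on the order of the sample complexity cannot distinguish. For example, with $\gamma=\mu$, the squared metrics with $0\le\alpha\le1$ all need asymptotically the same number of samples, while the one with $\alpha=3/2$ needs twice as many. Beyond the transition, our lower bound uses two priors which agree on each distribution separately and differ only in how the two distributions are coupled.

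**Organization.** Section 2 states the main results. Section 3 decomposes the divergences according to their singularities. Section 4 constructs the estimator, and Section 5 constructs the priors. The proofs are collected in Appendix A.

# 2. Summary of main results

Let $K$ be a measurable positive definite kernel on $\mathcal X$, with RKHS $\mathcal H_K$ and feature map $\Phi$. We use two assumptions.

- **A1.** $\mathcal H_K$ is separable and infinite-dimensional, and $K(x,x)\le1$ for all $x$.
- **A2.** For every $N$, the identity matrix $I_N$ is a limit of Gram matrices $(K(x_i,x_j))_{i,j=1}^N$.

Both hold for the Gaussian and Laplacian kernels on $\mathbb R^d$, for every $d\ge1$ and every bandwidth, since the points can be taken far apart.

For a probability measure $P$ on $\mathcal X$, put
$$C_P=\mathbb E_P[\Phi\otimes\Phi]-\mathbb E_P\Phi\otimes\mathbb E_P\Phi .$$
The definition in [2] gives $D^{(\alpha,\beta)}_{-r}=D^{(\beta,\alpha)}_r$. Exchanging the two arguments also exchanges $\alpha$ and $\beta$ [2, Theorem 13]. We may therefore assume that
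$$r>0,\qquad \mu=\omega\gamma,\qquad \omega\ge1 .$$

**Definition 1 (Minimax error).** *For independent i.i.d. samples of size $m$ from $P$ and from $Q$, let*
$$R(m,\gamma)=\inf_{\hat D}\sup_{P,Q}\Big(\mathbb E\big|\hat D-D_r^{(\alpha,\beta)}[(C_P+\gamma I),(C_Q+\mu I)]\big|^2\Big)^{1/2},$$
*where $\hat D$ ranges over all estimators, possibly randomized.*

As $P,Q$ vary, the divergence ranges over an interval of length of order $1/\gamma$. Thus $\gamma R$ measures the error relative to that range.

**Definition 2 (The exponent).** *For $t\in\mathbb C\setminus(-\infty,0]$, using the principal square root, let*
$$k(t)=\min_{0\le w\le1}\operatorname{Re}\sqrt{w(1+t)+(1-w)\,\omega\,(1+1/t)}. \tag{1}$$
*Let $\rho=\omega(\beta/\alpha)^{1/r}$. Define $\kappa=1$ if $r\le1$, and*
$$\kappa=\min\big\{1,\;k\big(\rho e^{i(\pi-\pi/r)}\big)\big\}\qquad\text{if } r>1. \tag{2}$$

Proposition 4 below shows that $\kappa>0$.

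**Theorem 1 (Minimax error).** *Fix $\alpha,\beta,r>0$, $\omega\ge1$ and $0<\eta<\kappa$. There are $c,C>0$, depending only on these parameters, such that the following hold for all $m\ge2$ and $0<\gamma\le1$.*

1. *Under A1, an estimator which uses only Gram matrices achieves*
$$\gamma R(m,\gamma)\le C\Big(m^{-1/2}+e^{-(2\kappa-\eta)\sqrt{\gamma m\log m}}\Big). \tag{3}$$
2. *Under A1 and A2,*
$$\gamma R(m,\gamma)\ge c\Big(m^{-1/2}+e^{-(2\kappa+\eta)\sqrt{\gamma m\log m}}\Big). \tag{4}$$

**Theorem 2 (Affine-invariant Riemannian distance).** *Replace $D_r^{(\alpha,\beta)}$ in Definition 1 by the squared distance $d^2_{\rm aiHS}$. Then Theorem 1 holds with $\kappa=1$, provided that $m^{-1/2}$ in (3) is replaced by $m^{-1/2}\log m$.*

**Theorem 3 (Phase transition).** *For all $\alpha,\beta>0$ and $\omega\ge1$, we have $\kappa=1$ when $r\le2$, and $\kappa\to0$ as $r\to\infty$. For $D_{2\alpha}^{(\alpha,\alpha)}$ with $\gamma=\mu$,*
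$$\kappa=\begin{cases}1,&0<\alpha\le1,\\[2pt] \sqrt2\,\sin\dfrac{\pi}{4\alpha},&\alpha>1.\end{cases} \tag{5}$$

**Corollary 1 (Power law and sample complexity).** *Assume A1 and A2. In the setting of Theorem 1 or Theorem 2, let $\gamma\to0$.*

1. *If $m=\lceil c_0\gamma^{-1}\log(1/\gamma)\rceil$ with $c_0>0$ fixed, then*
$$R(m,\gamma)=\gamma^{-1+\min\{1/2,\;2\kappa\sqrt{c_0}\}+o(1)}. \tag{6}$$
2. *Suppose that $\epsilon\to0$ and $\epsilon\ge\gamma^{c_0}$ for a fixed $0<c_0<1/2$. The least $m$ with $\gamma R(m,\gamma)\le\epsilon$ is*
$$(1+o(1))\,\frac{\log^2(1/\epsilon)}{4\kappa^2\,\gamma\log(1/\gamma)}. \tag{7}$$

**Proposition 1 (The plug-in formula).** *Assume A1 and A2, and fix $\alpha,\beta,r>0$. For sufficiently small $\gamma=\mu$ and $\gamma^{-1}\le m\le\gamma^{-3/2}$, the plug-in estimator of [2, Theorem 25] has worst-case root mean square error at least $c/(\gamma^2m)$, with $c=c(\alpha,\beta,r)>0$.*

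At the sample size in (6), the plug-in error is therefore at least $\gamma^{-1+o(1)}$. It can be reduced by a power of $\gamma$, and (6) gives the best possible power.

*Remark 1.* The lower bounds concern the worst case over all distributions, and A2 is used to place them on many nearly orthogonal features. We make no claim of optimality for distributions on a fixed compact set. The boundary cases in which exactly one of $\alpha,\beta$ vanishes are not treated.

*Remark 2.* Below, $c,C$ denote positive constants which depend only on the fixed parameters and may change from line to line. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. Hilbert spaces are complexified when needed.

# 3. Spectral form of the divergences

Let $A,B\ge0$ be trace class. Let $\{\lambda_j\}$ be the eigenvalues of $(I+B)^{-1/2}(I+A)(I+B)^{-1/2}$. For $g$ holomorphic near $(0,\infty)$ with $g(1)=0$, put
$$\Psi_g(A,B)=\sum_jg(\lambda_j).$$
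Let $\delta=\alpha/(\alpha+\beta\omega^r)$, so that $\rho^r=(1-\delta)/\delta$. Define
$$f(\lambda)=\log(\delta\lambda^r+1-\delta)-r\delta\log\lambda,\qquad f_0(\lambda)=\log^2\lambda .$$
Theorem 8 and Eq. (43) of [2] give
$$\begin{aligned}
D_r^{(\alpha,\beta)}[(C_P+\gamma I),(C_Q+\mu I)]&=\text{const}+\tfrac1{\alpha\beta}\Psi_f(C_P/\gamma,C_Q/\mu),\\
d^2_{\rm aiHS}[(C_P+\gamma I),(C_Q+\mu I)]&=\log^2\omega+\Psi_{f_0}(C_P/\gamma,C_Q/\mu),
\end{aligned}\tag{8}$$
where the constant does not depend on $P,Q$. It thus suffices to estimate $\Psi_f$ and $\Psi_{f_0}$. As functions of $\log\lambda$, both $f$ and $f_0$ have positive second derivative and attain their minimum value $0$ at $\lambda=1$.

**Lemma 1 (Size and centering).** *Let $g\in\{f,f_0\}$, $0<\gamma\le1$, and $\operatorname{tr}A,\operatorname{tr}B\le1/\gamma$.*

1. *$\sum_j(\lambda_j+\lambda_j^{-1}-2)\le2/\gamma$ and $0\le\Psi_g(A,B)\le C/\gamma$.*
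2. *If $0\le A'\le A$ and $0\le B'\le B$, with both differences of rank at most one, then $|\Psi_g(A,B)-\Psi_g(A',B')|\le C\log^2(e/\gamma)$.*

For $t\in\mathbb C\setminus(-\infty,0)$, using principal logarithms, let
$$\ell_t(\lambda)=\log(\lambda+t)-\log(1+t).$$

**Proposition 2 (Decomposition).** *Let $t_j=\rho e^{i(\pi-(2j-1)\pi/r)}$ for the integers $j\ge1$ with $2j-1<r$. There is a finite real signed measure $\nu$ on $(0,\infty)$ such that*
$$f=-r\delta\,\ell_0+\int_0^\infty\ell_t\,d\nu(t)+\sum_j(\ell_{t_j}+\ell_{\bar t_j}). \tag{9}$$
*Moreover,*
$$f_0=2\int_0^1(\ell_t+\ell_{1/t}-\ell_0)\frac{dt}t,\qquad 0\le(\ell_t+\ell_{1/t}-\ell_0)(\lambda)\le t(\lambda+\lambda^{-1}-2). \tag{10}$$

Call $(a,b)$ *admissible for $t$* if $\operatorname{Re}a>0$, $\operatorname{Re}b>0$ and $b/a=t$. For $t=0$ we use the pair $(1,0)$.

**Proposition 3 (Semigroup formula).** *For every pair admissible for $t$,*
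$$\Psi_{\ell_t}(A,B)=L(a,b)-L(0,1),\qquad L(a,b)=\int_0^\infty e^{-\tau(a+b)}\operatorname{tr}\big(I-e^{-\tau(aA+bB)}\big)\frac{d\tau}\tau. \tag{11}$$

The estimator is free to choose the admissible pair, while the priors are free to choose $w$ in (1). The next result shows that the two optimizations have the same value.

**Proposition 4 (Duality).** *For $t\notin(-\infty,0]$,*
$$k(t)^2=\max_{(a,b)\ \rm admissible}\ \operatorname{Re}(a+b)\cdot\min\Big\{\operatorname{Re}\frac1a,\ \operatorname{Re}\frac\omega b\Big\}. \tag{12}$$
*For each maximizing pair there is a minimizer $w$ in (1) such that*
$$X=a+b\qquad\text{and}\qquad Y=\frac wa+\frac{\omega(1-w)}b \tag{13}$$
*have the same argument. Furthermore, $k(\bar t)=k(t)$, $k(t)>1$ for $t>0$, and $k(\rho e^{i\theta})$ is strictly decreasing in $\theta\in[0,\pi)$.*

# 4. Estimation via Gram matrices

Consider two laws on the unit ball of a Hilbert space, with uncentered second moment operators $M_1,M_2$. Fix $n\ge2$. Draw independent samples from the two laws, with independent Poisson$(n)$ sizes, and list all the vectors in a uniformly random order $Z_1,Z_2,\dots$. Let $j(i)\in\{1,2\}$ be the label of $Z_i$. For $s=(s_1,s_2)\in\mathbb C^2$, define
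$$G(s)=\frac1n\operatorname{tr}\big(I-e^{-n(s_1M_1+s_2M_2)}\big),\qquad \hat G(s)=\frac1n\operatorname{tr}\Big(I-\prod_i(I-s_{j(i)}Z_i\otimes Z_i)\Big).$$
Let $\mathbf K$ be the Gram matrix of the $Z_i$, let $\mathbf K_+$ be its strictly upper triangular part, and let $\mathbf S=\operatorname{diag}(s_{j(i)})$. Expanding the ordered product gives
$$\hat G(s)=\tfrac1n\operatorname{tr}\big[(I+\mathbf S\mathbf K_+)^{-1}\mathbf S\mathbf K\big].$$
This is a generating function for the increasing-cycle statistics of Kong and Valiant [5]. For orthonormal features it is a statistic of Good–Toulmin type [7].

**Theorem 4 (Extrapolation).** *Let $0<\eta<1$. Let $s\ne0$, with each $s_j$ either zero or of positive real part, and put $\sigma=\min_{s_j\ne0}\operatorname{Re}(1/s_j)$. There is an estimator $\tilde G(s)$, linear in $\hat G$, such that*
$$\|\tilde G(s)-G(s)\|_2\le\frac{C_\eta}\sigma\big(n^{-1/2}+n^{-(1-\eta)\sigma}\big).$$

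**Theorem 5 (One singularity).** *Let $0<\eta<1$ and $t\notin(-\infty,0)$. Put $\kappa_t=\min\{1,k(t)\}$, with $\kappa_0=1$. There is an estimator of $\gamma\Psi_{\ell_t}(M_1/\gamma,M_2/\mu)$, linear in $\hat G$, with $L^2$ error at most*
$$C_\eta\,\kappa_t^{-2}\Big(n^{-1/2}+e^{-2(1-\eta)\kappa_t\sqrt{\gamma n\log n}}\Big),$$
*where $C_\eta$ depends only on $\eta$.*

# 5. Priors for the lower bound

We use the method of two fuzzy hypotheses [12, Section 2.7.4]. As in [11], Poisson mixtures are controlled through their generating functions on the unit disc. For $l\in\{8,9\}$, put
$$h_l(s)=\frac{s^l}{(1+s)^{l+2}}e^{-1/s},\qquad \pi_*(u)=3(1+u)^{-4}\quad(u>0).$$
The probability density $\pi_*$ has mean $1/2$ and finite variance.

**Lemma 2 (Perturbations with close Poisson mixtures).** *The function $h_l$ is the Laplace transform of a real function $\varphi_l$ on $(0,\infty)$ satisfying*
$$|\varphi_l|\le C\pi_*,\qquad\int\varphi_l(u)\,du=\int u\varphi_l(u)\,du=0 .$$
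*For $\xi\ge1$, write $[\psi]_j=\int e^{-u/\xi}\frac{(u/\xi)^j}{j!}\psi(u)\,du$. Then*
$$\sum_{j\ge0}\frac{[\varphi_l]_j^2}{[\pi_*]_j}\le C\xi^3e^{-\xi}. \tag{14}$$

For $0<w<1$, $v\ge1$ and $l,l'\in\{8,9\}$, define
$$J_g(v)=\iint g\Big(\frac{1+x}{1+x'}\Big)\varphi_l(u)\varphi_{l'}(u')\,du\,du',\qquad x=\frac u{wv},\quad x'=\frac{u'}{\omega(1-w)v}.$$
For $w=1$, define instead $J_g(v)=\int g(1+u/v)\varphi_8(u)\,du$.

**Theorem 6 (Separation).** *Let $g=f$, or let $g=f_0$ and $\kappa=1$. For every $\eta>0$ one can choose $w\in(0,1]$, $l,l'$ and $c>0$ with the following property. For every $v_*>0$ there is $v\ge\max\{1,v_*\}$ such that*
$$|J_g(v)|\ge c\,e^{-(2\kappa+\eta)\sqrt{v_*}}.$$

# Appendix A. Proofs of main results

## Appendix A.1. Proofs for the spectral form and the exponent

***Proof of Lemma 1.*** The two inverses in the following identity lie between $0$ and $I$, so
$$\sum_j(\lambda_j+\lambda_j^{-1}-2)=\operatorname{tr}\big[((I+B)^{-1}-(I+A)^{-1})(A-B)\big]\le\|A-B\|_{\rm tr}\le2/\gamma .$$
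Since $\log^2\lambda\le\lambda+\lambda^{-1}-2$, this also bounds $\Psi_{f_0}$.

Let $\Lambda$ be the maximum of $|\lambda g'(\lambda)|$ on $[(1+1/\gamma)^{-1},1+1/\gamma]$. Then $\Lambda\le r$ for $f$, and $\Lambda\le2\log(1+1/\gamma)$ for $f_0$. Take any $0\le A'\le A$ and $0\le B'\le B$. For $0\le x\le1$, put
$$T_x=(I+B)^{-1/2}\big(I+A'+x(A-A')\big)(I+B)^{-1/2}.$$
Its derivative $\dot T_x$ is positive and trace class. Hence
$$\Big|\frac d{dx}\operatorname{tr}g(T_x)\Big|=|\operatorname{tr}(g'(T_x)\dot T_x)|\le\Lambda\operatorname{tr}(T_x^{-1}\dot T_x)=\Lambda\frac d{dx}\log\det T_x .$$
Exchanging the two operators inverts the eigenvalues, so the same argument applies to the second operator. Integrating,
$$|\Psi_g(A,B)-\Psi_g(A',B')|\le\Lambda\log\frac{\det(I+A)\det(I+B)}{\det(I+A')\det(I+B')}.$$
Taking $A'=B'=0$ gives $\Psi_f\le2r/\gamma$. For differences of rank at most one, each of the two determinant ratios is at most $1+1/\gamma$, which gives part 2. $\square$

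***Proof of Proposition 2.*** We have
$$f+r\delta\ell_0=\log\frac{\lambda^r+\rho^r}{1+\rho^r}.$$
For integer $r$, factor the polynomial $\lambda^r+\rho^r$. This gives (9), with $\nu=0$ for even $r$ and with $\nu$ the unit mass at $\rho$ for odd $r$.

For noninteger $r$, the derivative $r\lambda^{r-1}/(\lambda^r+\rho^r)$ is meromorphic off the negative axis. Its poles are $-t_j$ and $-\bar t_j$, each with residue 1, and it has none on either side of the cut. It is $O(|\lambda|^{r-1})$ at zero and $O(|\lambda|^{-1})$ at infinity. Cauchy's formula on a keyhole contour gives
$$\frac{r\lambda^{r-1}}{\lambda^r+\rho^r}=\sum_j\Big(\frac1{\lambda+t_j}+\frac1{\lambda+\bar t_j}\Big)+\int_0^\infty\frac{d\nu(t)}{\lambda+t},\qquad d\nu(t)=\frac{r\rho^r\sin(\pi r)\,t^{r-1}}{\pi|t^re^{i\pi r}+\rho^r|^2}\,dt .$$
The measure $\nu$ is finite. Integrating from 1 to $\lambda$ gives (9).

Next,
$$(\ell_t+\ell_{1/t}-\ell_0)(\lambda)=\log\Big(1+\frac{t(\lambda+\lambda^{-1}-2)}{(1+t)^2}\Big),$$
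which proves the inequalities in (10). Applying $\lambda\,d/d\lambda$ to the claimed formula for $f_0$ gives
$$2\int_0^1\frac{(\lambda^2-1)\,dt}{(\lambda+t)(1+\lambda t)}=2\log\lambda=\lambda f_0'(\lambda).$$
Both sides of the claimed formula vanish at $\lambda=1$. $\square$

***Proof of Proposition 3.*** For $a,b\ge0$, not both zero, Frullani's integral gives
$$L(a,b)=\log\det\Big(I+\frac{aA+bB}{a+b}\Big).$$
Then (11) follows from multiplicativity of the Fredholm determinant.

If $T$ is trace class and $T+T^*\ge0$, then $e^{-xT}$ is a contraction for $x\ge0$. Since $I-e^{-T}=\int_0^1Te^{-xT}dx$,
$$|\operatorname{tr}(I-e^{-T})|\le\|T\|_{\rm tr}. \tag{A.1}$$
Thus $L$ is holomorphic on $\{\operatorname{Re}a>0,\operatorname{Re}b>0\}$. So is $\Psi_{\ell_{b/a}}(A,B)$, because $\sum_j|\lambda_j-1|<\infty$. The identity extends by analytic continuation. $\square$

***Proof of Proposition 4.*** For an admissible pair and any $w\in[0,1]$, the numbers $X,Y$ in (13) have positive real parts, and $XY$ is the radicand in (1). We have
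$$(\operatorname{Re}\sqrt{XY})^2=\tfrac12\big(|X\bar Y|+\operatorname{Re}(XY)\big)\ge\operatorname{Re}X\operatorname{Re}Y, \tag{A.2}$$
with equality exactly when $X,Y$ have the same argument. This proves "$\ge$" in (12).

The expression in (12) is unchanged by positive scaling of $(a,b)$. Up to such scaling, the admissible pairs are $e^{i\phi}(1,t)$, with $\phi$ in an open interval. The expression equals $\min(F_1,F_2)$, where
$$F_1=\operatorname{Re}X\operatorname{Re}(1/a),\qquad F_2=\operatorname{Re}X\operatorname{Re}(\omega/b).$$
It is positive inside the interval and tends to zero at its ends, so it has an interior maximum.

At a maximum there is $w\in[0,1]$ such that $wF_1+(1-w)F_2$ equals $\min(F_1,F_2)$ and has derivative zero. Indeed, if $F_1\ne F_2$, put all the weight on the smaller function. If $F_1=F_2$, the two derivatives cannot have the same strict sign. For this $w$,
$$0=\frac d{d\phi}(\operatorname{Re}X\operatorname{Re}Y)=\operatorname{Re}X\operatorname{Im}Y-\operatorname{Im}X\operatorname{Re}Y .$$
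So $X,Y$ have the same argument, and equality holds in (A.2). This proves (12) and shows that $w$ is a minimizer in (1).

Symmetry under conjugation is clear. For $t>0$ we have $k(t)^2=(1+t)\min(1,\omega/t)>1$, attained at the pair $(1,t)$. Finally,
$$k(\rho e^{i\theta})^2=\max_{\phi_1+\phi_2=\theta,\ |\phi_j|<\pi/2}(\cos\phi_1+\rho\cos\phi_2)\min\Big\{\cos\phi_1,\frac\omega\rho\cos\phi_2\Big\}.$$
If $0\le\theta'<\theta$, multiplying the optimal angles by $\theta'/\theta$ strictly increases the first factor and does not decrease the second. $\square$

***Proof of Theorem 3.*** If $1<r\le2$, then $\operatorname{Re}t_1\ge0$. The radicand $\zeta$ in (1) then satisfies $(\operatorname{Re}\sqrt\zeta)^2\ge\operatorname{Re}\zeta\ge1$, so $\kappa=1$. As $r\to\infty$, we have $t_1\to-\omega$, and the radicand at $w=1/2$ tends to zero.

For $\alpha=\beta$ and $\omega=1$, we have $t_1=e^{i\theta}$ with $\theta=\pi-\pi/r$, and
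$$\zeta=1+\cos\theta+i(2w-1)\sin\theta .$$
The quantity $(\operatorname{Re}\sqrt\zeta)^2=(|\zeta|+\operatorname{Re}\zeta)/2$ is least at $w=1/2$. Hence $k(t_1)^2=1+\cos\theta=2\sin^2(\pi/2r)$. Setting $r=2\alpha$ gives (5). $\square$

## Appendix A.2. Proofs for the upper bounds

We use the Poincaré inequality for a Poisson process $\Pi$ with intensity measure $\mathsf m$ [13, Theorem 18.7]. It states that every square integrable $F(\Pi)$ satisfies
$$\operatorname{Var}F\le\int\mathbb E|F(\Pi\cup\{z\})-F(\Pi)|^2\,\mathsf m(dz).$$
For complex $F$ it is applied to the real and imaginary parts.

***Proof of Theorem 4.*** The total number of vectors is Poisson$(2n)$. Given this number, the factors in $\hat G(s)$ are independent, each with mean $I-(s_1M_1+s_2M_2)/2$. Summing the Poisson series gives $\mathbb E\hat G(s)=G(s)$.

Suppose first that $\sigma\ge1/2$, or equivalently that $|1-s_j|\le1$ for both $j$. Each factor $I-s_jZ\otimes Z$ is normal, with eigenvalues $1$ and $1-s_j\|Z\|^2$, and is therefore a contraction. Inserting one more factor with label $j$, at any position, changes the trace by at most $|s_j|$. Realize the random order by independent uniform arrival times. The Poincaré inequality then gives
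$$\|\hat G(s)-G(s)\|_2\le(|s_1|+|s_2|)\,n^{-1/2}. \tag{A.3}$$
Since $|s_j|\le1/\sigma$, we can take $\tilde G=\hat G$.

For $\sigma<1/2$ we use a Cauchy formula with an exponential weight, the classical device of Carleman. Put $s_j(\zeta)=s_j/(1+\zeta s_j)$, so that $1/s_j(\zeta)=1/s_j+\zeta$ when $s_j\ne0$. The function $G(s(\zeta))$ is holomorphic for $\operatorname{Re}\zeta>-\sigma$. By (A.1), its modulus there is at most $|s_1(\zeta)|+|s_2(\zeta)|$. Let
$$x_-=-(1-\eta)\sigma,\qquad x_+=\tfrac12-(1-\eta)\sigma\ge\eta\sigma .$$
The following integrand is $O(|\operatorname{Im}\zeta|^{-2})$ in the strip between these two abscissas, so
$$G(s)=\frac1{2\pi i}\Big(\int_{\operatorname{Re}\zeta=x_+}-\int_{\operatorname{Re}\zeta=x_-}\Big)G(s(\zeta))\,n^\zeta\frac{d\zeta}\zeta .$$
Define
$$\tilde G(s)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=x_+}\hat G(s(\zeta))\,n^\zeta\frac{d\zeta}\zeta .$$
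For $x=x_\pm$, the Cauchy–Schwarz inequality gives
$$\int_{\operatorname{Re}\zeta=x}|s_j(\zeta)|\frac{|d\zeta|}{|\zeta|}\le\frac\pi{\sqrt{|x|(\sigma+x)}}\le\frac{C_\eta}\sigma .$$
Since $\sigma+x_+\ge1/2$, (A.3) applies on the right line. By Minkowski's inequality, the $L^2$ error from that line is at most $C_\eta\sigma^{-1}n^{x_+-1/2}$. The omitted left line contributes at most $C_\eta\sigma^{-1}n^{x_-}$. Both powers of $n$ equal $n^{-(1-\eta)\sigma}$. $\square$

***Proof of Theorem 5.*** With $A=M_1/\gamma$ and $B=M_2/\mu$,
$$\gamma L(a,b)=\gamma n\int_0^\infty e^{-\tau(a+b)}\,G\Big(\frac{\tau a}{\gamma n},\frac{\tau b}{\omega\gamma n}\Big)\frac{d\tau}\tau .$$
Estimate this by replacing $G$ with $\tilde G$. Put
$$a_*=\operatorname{Re}(a+b),\qquad b_*=\min\{\operatorname{Re}(1/a),\operatorname{Re}(\omega/b)\},\qquad V=\gamma n\log n,$$
omitting from the minimum any term with zero denominator. Then $\sigma=\gamma nb_*/\tau$. By Theorem 4, the $L^2$ error is at most
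$$\frac{C_\eta}{b_*}\int_0^\infty e^{-\tau a_*}\big(n^{-1/2}+e^{-(1-\eta)b_*V/\tau}\big)d\tau\le\frac{C_\eta}{a_*b_*}\Big(n^{-1/2}+\eta^{-1}e^{-2(1-\eta)\sqrt{a_*b_*V}}\Big).$$
Here we used $\tau a_*+(1-\eta)b_*V/\tau\ge\eta\tau a_*+2(1-\eta)\sqrt{a_*b_*V}$.

The product $a_*b_*$ equals $k(t)^2$ for a maximizing pair in (12). It equals $1$ for $(1,0)$ and $\omega\ge1$ for $(0,1)$. The result follows from (11). For $t\ge0$ we use the pair $(1,t)$, so the estimator is measurable in $t\in[0,\infty)$. $\square$

***Proof of the upper bounds in Theorems 1 and 2.*** By Lemma 1, the zero estimator of $\gamma\Psi_g$ handles bounded $m$. Assume that $m$ is large, and let $\eta'>0$ be sufficiently small in terms of $\eta$.

*Step 1: Poisson samples and uncentered moments.* Integrate the estimators of Theorem 5 according to (9), and take the real part. Every $t$ occurring there has $\kappa_t\ge\kappa$, by Proposition 4. The error for $\gamma\Psi_f(M_1/\gamma,M_2/\mu)$ is thus at most $CE$, where
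$$E=n^{-1/2}+e^{-2(1-\eta')\kappa\sqrt V}.$$

For $f_0$, restrict the integral in (10) to $t\ge E'=\min(E,1/2)$. By Lemma 1, this changes $\gamma\Psi_{f_0}$ by at most $4E'$. The resulting error is at most
$$CE\log(1/E')\le C\big(n^{-1/2}\log n+e^{-2(1-2\eta')\sqrt V}\big).$$

*Step 2: fixed sample size.* Take $n=(1-\eta')m$ and draw the two Poisson sizes. Output zero if either exceeds $m$. By Chebyshev's inequality, this has probability at most $2/(\eta'^2m)$. By Lemma 1 it adds at most $Cm^{-1/2}$ to the error. Also $n\log n\ge(1-2\eta')m\log m$ for large $m$. This proves the required bounds for the uncentered moments of any two laws on the unit ball.

*Step 3: centering.* If $\gamma\le m^{-3/4}$, apply Step 2 to the features of the observations. By Lemma 1, centering changes $\gamma\Psi_g$ by at most $C\gamma\log^2(e/\gamma)\le Cm^{-1/2}$.

If $\gamma>m^{-3/4}$, pair the observations within each sample and use the vectors $(\Phi(x_{2i-1})-\Phi(x_{2i}))/2$. These lie in the unit ball, and their second moments are $C_P/2$ and $C_Q/2$. Apply Step 2 with $(\lfloor m/2\rfloor,\gamma/2,\mu/2)$. The exponential term is now at most $e^{-cm^{1/8}}\le Cm^{-1/2}$. In both cases (8) completes the proof. $\square$

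## Appendix A.3. Proofs for the priors

***Proof of Lemma 2.*** Each differentiation of $h_l$ loses at most two powers of $s$ at the origin. Since $l\ge8$,
$$|h_l^{(i)}(s)|\le C(1+|s|)^{-2}e^{-\operatorname{Re}(1/s)},\qquad\operatorname{Re}s>0,\quad0\le i\le4. \tag{A.4}$$
Define
$$\varphi_l(u)=\frac1{2\pi i}\int_{\operatorname{Re}s=x}h_l(s)e^{su}ds .$$
This is real and independent of $x>0$. Letting $x\to\infty$ shows that it vanishes for $u<0$. Estimating it directly and after four integrations by parts, and letting $x\to0$, gives $|\varphi_l(u)|\le C(1+u)^{-4}$. By Fourier inversion its Laplace transform is $h_l$. The two moments vanish because $h_l(0+)=h_l'(0+)=0$.

For $|z|<1$ we have
$$\sum_j[\varphi_l]_jz^j=h_l\Big(\frac{1-z}\xi\Big),\qquad\operatorname{Re}\frac1{1-z}\ge\frac12 .$$
By (A.4), this function and its first three derivatives are bounded by $Ce^{-\xi/2}$. Parseval's identity gives
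$$\sum_j(1+j)^6[\varphi_l]_j^2\le Ce^{-\xi}.$$
For $u/\xi\in[j,j+1]$, Stirling's formula bounds the Poisson probability of $j$ below by $c(1+j)^{-1/2}$. This range of $u$ has $\pi_*$-mass at least $c\xi^{-3}(1+j)^{-4}$. Hence $[\pi_*]_j\ge c\xi^{-3}(1+j)^{-9/2}$, and (14) follows. $\square$

***Proof of Theorem 6.*** Write $I_t(v)=-J_{\ell_t}(v)$. Apply the scalar case of (11) and use $\int\varphi_l=0$. For $w<1$, this gives $I_0=0$ and, for $t\ne0$,
$$I_t(v)=\int_0^\infty e^{-\tau(a+b)}\,h_l\Big(\frac{\tau a}{wv}\Big)\,h_{l'}\Big(\frac{\tau b}{\omega(1-w)v}\Big)\frac{d\tau}\tau, \tag{A.5}$$
where $(a,b)$ is any admissible pair. For $w=1$ the same formula holds, also at $t=0$, with $l=8$ and without the factor $h_{l'}$. Fubini's theorem applies by (A.1) and the finite first moments of $|\varphi_l|$.

With $X,Y$ as in (13), the integrand is $e^{-\tau X-vY/\tau}$ times rational factors. On the right half-plane these satisfy $|s^l(1+s)^{-l-2}|\le\min(1,|s|^l)$. We record two consequences.

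First, put $d=(\operatorname{Re}X\operatorname{Re}Y)^{1/2}$. Since $\cosh y\ge1+y^2/2$,
$$|I_t(v)|\le\int_{\mathbb R}e^{-2d\sqrt v\cosh y}dy\le\sqrt{\pi/d}\;e^{-2d\sqrt v}\qquad(v\ge1). \tag{A.6}$$
A maximizing pair in (12) has $d\ge k(t)$, for every $w$.

Second, suppose that $X,Y$ have the same argument, and put $z=\sqrt{XY}$. The substitution $\tau=\sqrt{v|Y|/|X|}\,e^y$ turns the exponential into $e^{-2z\sqrt v\cosh y}$. Now set $y=v^{-1/4}y'$. Dominated convergence, with majorant $Ce^{-\operatorname{Re}z\,y'^2+18|y'|}$, gives
$$I_t(v)=\big(c_+\,a^lb^{l'}z^{-1/2}+o(1)\big)\,v^{-(l+l')/2-1/4}\,e^{-2z\sqrt v}\qquad(v\to\infty), \tag{A.7}$$
where $c_+>0$. For $w=1$, read $l'=0$ and omit $b^{l'}$.

*Case 1: $g=f$, $r>1$ and $k(t_1)\le1$.* Here $\kappa=k(t_1)$. Take a maximizing pair for $t_1$, and the minimizer $w_*$ given by Proposition 4. Let $z(w)$ be the square root in (1) at $t_1$. Choose $w\in(0,1)$, equal or close to $w_*$, such that
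$$\operatorname{Re}z(w)<\min\Big\{\kappa+\frac\eta4,\ \ \sqrt w+\sqrt{1-w},\ \ \min_{j\ge2}k(t_j)\Big\}. \tag{A.8}$$
The last entry, if present, exceeds $\kappa$ by Proposition 4. So if $0<w_*<1$, we can take $w=w_*$. If $w_*$ is an endpoint, put $\epsilon=|w-w_*|$. Then $\operatorname{Re}z(w)=\kappa+O(\epsilon)$, whereas $\sqrt w+\sqrt{1-w}\ge1+\sqrt\epsilon-\epsilon$. Thus (A.8) holds for small $\epsilon>0$.

Rotating $(a,b)$ rotates $X$ and $Y$ in opposite directions. For $w$ close to $w_*$, a small rotation therefore makes their arguments equal and keeps the pair admissible. So (A.7) applies at $t_1$.

The two choices $(l,l')=(8,9)$ and $(9,8)$ give leading coefficients in (A.7) whose ratio is a positive multiple of $t_1$. Since $t_1$ is not real, one of these coefficients has nonzero real part. Fix that choice, and call the coefficient $c_1$.

For real $t>0$, the Cauchy–Schwarz inequality gives
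$$d^2=(1+t)\Big(w+\frac{\omega(1-w)}t\Big)\ge\big(\sqrt w+\sqrt{1-w}\big)^2 .$$
By (A.6) and (A.8), all terms of (9) other than those at $t_1,\bar t_1$ are exponentially smaller than (A.7). Also $I_{\bar t_1}=\overline{I_{t_1}}$. Hence, as $v\to\infty$ subject to $\sqrt v\operatorname{Im}z\in\pi\mathbb Z$,
$$J_f(v)=-(2\operatorname{Re}c_1+o(1))\,v^{-35/4}e^{-2\sqrt v\operatorname{Re}z}.$$

*Case 2: $g=f$, and either $r\le1$ or $k(t_1)>1$.* Here $\kappa=1$. Take $w=1$. By (A.7),
$$I_0(v)=(c_++o(1))\,v^{-17/4}e^{-2\sqrt v}.$$
For $t>0$, (A.5) with the pair $(1,t)$ shows that $0\le I_t\le I_0$. Also (A.6) gives $I_t\le Ce^{-2\sqrt{(1+t)v}}=o(I_0)$. Dominated convergence yields $\int I_t\,d\nu=o(I_0)$. The terms at $t_j,\bar t_j$ are $o(I_0)$ because $k(t_j)>1$. Thus $J_f=(r\delta+o(1))I_0$.

*Case 3: $g=f_0$.* Again take $w=1$. By (10),
$$J_{f_0}=2\int_0^1(I_0-I_t)\frac{dt}t-2\int_1^\infty I_t\frac{dt}t .$$
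Fubini's theorem applies because the integrand in (10) is nonnegative and $\log^2(1+x)\le x$. The first integrand above is nonnegative, and the range $[1/2,1]$ contributes $(2\log2-o(1))I_0$. The second term is $o(I_0)$, by the bound on $I_t$ in Case 2. So $J_{f_0}\ge I_0$ for large $v$.

In each case, $|J_g(v)|\ge ce^{-(2\kappa+\eta)\sqrt v}$ for all large $v$ such that $\sqrt v$ lies in a fixed arithmetic progression. Given $v_*$, choose such a $v\ge1$ with $\sqrt{v_*}\le\sqrt v\le\sqrt{v_*}+C$. $\square$

## Appendix A.4. Proofs for the lower bounds

We first reduce to orthonormal features. Consider distributions on finitely many points with Gram matrix $\mathbf K$. Up to one common isometry, the covariance operator of a probability vector $p$ is
$$\mathbf K^{1/2}(\operatorname{diag}p-pp^T)\mathbf K^{1/2}.$$
For fixed $\gamma$, the target is therefore continuous in $\mathbf K$, uniformly over the two probability vectors. The law of the observed labels does not depend on $\mathbf K$. By A2, it suffices to prove lower bounds for distributions on finitely many orthonormal features $e_0,\dots,e_N$.

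Let $g\in\{f,f_0\}$. Let $R_g$ be the minimax root mean square error for $\gamma\Psi_g(C_P/\gamma,C_Q/\mu)$.

**Lemma 3.** *Under A1 and A2, $R_g\ge cm^{-1/2}$ for all $m\ge1$ and $0<\gamma\le1$.*

***Proof of Lemma 3.*** Take $N=\lceil2/\gamma\rceil$, and let $Q$ be a point mass. For $\theta\in[1/4,1/2]$, let $P_\theta$ give mass $\theta/N$ to each of $e_1,\dots,e_N$, and mass $1-\theta$ to $e_0$.

The nonzero eigenvalues of $C_{P_\theta}$ are $\theta/N$, with multiplicity $N-1$, and $\theta(1-\theta)(1+1/N)$. All are nondecreasing in $\theta$, and $\theta/(N\gamma)\in[1/12,1/4]$. Since $g'>0$ on $(1,\infty)$, the derivative of $\gamma\Psi_g$ in $\theta$ is at least $c$.

For $\theta=1/4$ and $\theta'=1/4+m^{-1/2}/8$, we have $\chi^2(P_{\theta'}\|P_\theta)=1/(12m)$. The two sample laws are then at total variation distance less than $1/4$. Le Cam's two-point argument gives the claim. $\square$

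***Proof of the lower bounds in Theorems 1 and 2.*** Put $E=e^{-(2\kappa+\eta)\sqrt{\gamma m\log m}}$. By Lemma 3, it remains to prove $R_g\ge cE$ when $m$ is large and $E>m^{-1/2}$. In this case
$$\gamma\le C\,m^{-1}\log m. \tag{A.9}$$
Choose $\eta'>0$ with $(2\kappa+\eta')(1+\eta')^{3/2}\le2\kappa+\eta/2$. Set
$$n=(1+\eta')m,\qquad v_*=(1+\eta')\gamma n\log n .$$
Take $w,l,l',v$ from Theorem 6, applied with $\eta'$. For large $m$ we have $v_*\le(1+\eta')^3\gamma m\log m$. Hence
$$|J_g(v)|\ge cE^\vartheta,\qquad\vartheta=\frac{2\kappa+\eta/2}{2\kappa+\eta}<1. \tag{A.10}$$
Let
$$\xi=\frac v{\gamma n}\ge(1+\eta')\log n,\qquad N=\lfloor c_2v/\gamma\rfloor,$$
where $c_2$ is the smallest positive number among $w$ and $1-w$.

*Step 1: the priors.* Suppose that $w<1$. By Lemma 2, for a small fixed $\epsilon_0>0$, both functions
$$\pi_*(u)\pi_*(u')\pm\epsilon_0\varphi_l(u)\varphi_{l'}(u')$$
are probability densities. Under hypothesis $\pm$, draw $N$ independent pairs $(u_i,u_i')$ from the corresponding density. Put
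$$p_i=\frac{u_i}{wn\xi},\qquad q_i=\frac{u_i'}{(1-w)n\xi}\quad(1\le i\le N),\qquad p_0=1-N\mathbb Ep_1,\qquad q_0=1-N\mathbb Eq_1 .$$
If $w=1$, draw $u_i$ from $\pi_*\pm\epsilon_0\varphi_8$, define $p_i$ in the same way, and set $q_i=0$ for $i\ge1$ and $q_0=1$.

The numbers $p_0,q_0$ lie in $[1/2,1]$ and are the same under both hypotheses. The totals $S=\sum_ip_i$ and $S'=\sum_iq_i$ have mean 1 and variance at most $CN/(n\xi)^2\le C\gamma$. Let $P=p/S$ and $Q=q/S'$.

*Step 2: the observations are close in law.* Given $p,q$, suppose that we observe independent Poisson counts with means $np_i$ and $nq_i$. The counts at $e_0$ have the same law under both hypotheses.

For $i\ge1$, compare the mixture law of the counts at $e_i$ with the law obtained for $\epsilon_0=0$. Their $\chi^2$ divergence is $\epsilon_0^2$ times a product of sums of the form (14), with parameters $w\xi$ and $(1-w)\xi$. There is only one factor when $w=1$. The divergence is thus at most $C\xi^6e^{-\xi}$.

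Different indices are independent, and
$$N\xi^6e^{-\xi}\le n\xi^7e^{-\xi}\le\xi^7e^{-\eta'\xi/(1+\eta')}.$$
Since $\xi\ge\log m$, this tends to zero as $m\to\infty$, uniformly in $\gamma$. By tensorization of $\chi^2$, so does the total variation distance between the laws of all the counts under the two hypotheses.

*Step 3: the targets are separated.* Put
$$T=\gamma\sum_{i=1}^Ng\Big(\frac{1+p_i/\gamma}{1+q_i/\mu}\Big),\qquad T_\pm=\mathbb E_\pm T .$$
Since $\gamma N\ge cv\ge c$, (A.10) gives
$$|T_+-T_-|=2\epsilon_0\gamma N|J_g(v)|\ge cE^\vartheta. \tag{A.11}$$
For $x,x'\ge0$ we have $0\le g((1+x)/(1+x'))\le C(x+x')$. Therefore
$$\operatorname{Var}_\pm T\le C\gamma^2N/v^2\le C\gamma .$$

We now compare $T$ with the target on the event $S,S'\in[1/2,2]$. In the relevant range, $|\lambda g'(\lambda)|\le C\log(e/\gamma)$. Also
$$\sum_i\Big|\log\Big(1+\frac{p_i}{S\gamma}\Big)-\log\Big(1+\frac{p_i}\gamma\Big)\Big|\le\frac{|S-1|}\gamma,$$
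and similarly for $q$. So normalizing the weights changes $T$ by at most $C\log(e/\gamma)(|S-1|+|S'-1|)$. Adding the term at $e_0$, and then centering by Lemma 1, changes it by at most $C\gamma\log^2(e/\gamma)$.

By Chebyshev's inequality, under either hypothesis, with probability at least $0.99$,
$$|\gamma\Psi_g(C_P/\gamma,C_Q/\mu)-T_\pm|\le C\sqrt\gamma\log^2(e/\gamma)\le Cm^{-1/2}\log^3m. \tag{A.12}$$
The last inequality uses (A.9).

*Step 4: conclusion.* The two total counts are Poisson with means $nS$ and $nS'$. Both are at least $m$ with probability tending to 1. On this event, order each sample at random and keep its first $m$ observations. Given $p,q$, these are independent i.i.d. samples from $P$ and $Q$.

Apply to them any estimator of $\gamma\Psi_g$ with worst-case error $R'$. By (A.12) and Chebyshev's inequality, under hypothesis $\pm$ its value lies within $10R'+Cm^{-1/2}\log^3m$ of $T_\pm$ with probability at least $0.9$. By Step 2, these two intervals must intersect. Thus (A.11) gives
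$$cE^\vartheta\le20R'+Cm^{-1/2}\log^3m .$$
Since $E^\vartheta\ge m^{-\vartheta/2}$ and $\vartheta<1$, the last term is negligible for large $m$. Hence $R'\ge cE^\vartheta\ge cE$. Together with (8), this proves (4) and its counterpart in Theorem 2. $\square$

## Appendix A.5. Proofs of Corollary 1 and Proposition 1

***Proof of Corollary 1.*** In part 1 we have $\sqrt{\gamma m\log m}=(\sqrt{c_0}+o(1))\log(1/\gamma)$. Both $m^{-1/2}$ and $m^{-1/2}\log m$ equal $\gamma^{1/2+o(1)}$. Apply the upper and lower bounds, and let $\eta\to0$.

For part 2, fix $c'>0$ and take
$$m=\Big\lceil\frac{c'\log^2(1/\epsilon)}{4\kappa^2\gamma\log(1/\gamma)}\Big\rceil .$$
Then $\log m\sim\log(1/\gamma)$ and $m^{-1/2}\log m=o(\epsilon)$. The exponential terms in (3) and (4) equal $\epsilon^{\sqrt{c'}(1\mp\eta/2\kappa)+o(1)}$. Choosing $\eta$ small, we get $\gamma R/\epsilon\to0$ if $c'>1$, and $\gamma R/\epsilon\to\infty$ if $c'<1$. Since $R$ is nonincreasing in $m$, (7) follows. $\square$

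***Proof of Proposition 1.*** The plug-in estimator is also continuous in the Gram matrix, so we may again use orthonormal features. Let $P=Q$ be uniform on $N=\lceil1/\gamma\rceil$ of them. The true divergence is zero.

Let $W_i,W_i'$ be the counts at the $i$th feature in the two samples. They are independent Binomial$(m,1/N)$ variables. By Lemma 1, $\alpha\beta$ times the plug-in value is at least
$$\sum_{i=1}^Nf\Big(\frac{\gamma m+W_i}{\gamma m+W_i'}\Big)-C\log^2(e/\gamma).$$
Since $\gamma m\ge1$, we have $\mathbb E(W_i-W_i')^2\ge\gamma m/2$ and $\mathbb E(W_i-W_i')^4\le C(\gamma m)^2$. The Paley–Zygmund and Markov inequalities show that, with probability at least $c$,
$$|W_i-W_i'|\ge c\sqrt{\gamma m}\qquad\text{and}\qquad W_i,W_i'\le C\gamma m .$$
On compact subsets of $(0,\infty)$ we have $f(\lambda)\ge c(\lambda-1)^2$. Each summand therefore has mean at least $c/(\gamma m)$, and the sum has mean at least $c/(\gamma^2m)$. For $m\le\gamma^{-3/2}$ this is at least $c\gamma^{-1/2}$, which dominates the logarithmic term when $\gamma$ is small. $\square$

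# References

[1] A. Cichocki, S. Cruces, S. Amari, Log-determinant divergences revisited: Alpha-Beta and Gamma Log-Det divergences, *Entropy* 17 (2015). arXiv:1412.7146.

[2] H. Q. Minh, Infinite-dimensional Log-Determinant divergences II: Alpha-Beta divergences, arXiv:1610.08087 (2016).

[3] H. Q. Minh, Kullback-Leibler and Rényi divergences in reproducing kernel Hilbert space and Gaussian process settings, arXiv:2207.08406 (2022).

[4] H. Q. Minh, Estimation of Riemannian distances between covariance operators and Gaussian processes, arXiv:2108.11683 (2021).

[5] W. Kong, G. Valiant, Spectrum estimation from samples, *Annals of Statistics* 45 (2017).

[6] V. Koltchinskii, Estimation of trace functionals and spectral measures of covariance operators in Gaussian models, arXiv:2402.11321 (2024).

[7] I. J. Good, G. H. Toulmin, The number of new species, and the increase in population coverage, when a sample is increased, *Biometrika* 43 (1956).

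[8] G. Valiant, P. Valiant, Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs, *Proceedings of STOC* (2011).

[9] A. Orlitsky, A. T. Suresh, Y. Wu, Optimal prediction of the number of unseen species, *Proceedings of the National Academy of Sciences* 113 (2016).

[10] Y. Wu, P. Yang, Chebyshev polynomials, moment matching, and optimal estimation of the unseen, *Annals of Statistics* 47 (2019).

[11] Y. Polyanskiy, Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616 (2019).

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[13] G. Last, M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.
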